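\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\PR}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\cC}{\mathcal C}
\newcommand{\cT}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{Tight Dimension Thresholds for Landmark-Based\\ Distance Approximations in Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A landmark embedding gives a lower and an upper bound on every distance in a graph. Le, Ruiz, and Dhara showed that on sparse Erd\H{o}s--R\'enyi graphs, dimension $n^{1-\eps+o(1)}$ makes both bounds $(1\pm\eps)$-accurate for a random pair of nodes. We determine the least possible dimension up to constant factors, over all choices of landmarks. For the lower bound it is $n^{1-\eps}$, and no embedding into $\ell_\infty$ does better. For the upper bound it is $n^{(1-\eps)/2}\lambda^{\log^* n}/\log n$, where $\lambda$ is the mean degree and $\log^*$ is the iterated logarithm. Landmarks chosen without seeing the graph need $n^{(1-\eps)/2}$. We also find the thresholds for power-law graphs with finite degree variance, where the upper bound has a strictly smaller exponent. All results extend to additive errors, down to exact recovery.
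\end{abstract}

\section{Introduction}

\subsection{Motivations}

A standard way to answer distance queries in a large network is to store, for each node, its distances to a few sets of landmarks. The triangle inequality turns these vectors into a lower bound $\underline d$ and an upper bound $\bar d$ on the graph distance $d$. \citet{LRD25} studied this method on sparse Erd\H{o}s--R\'enyi (ER) graphs. They proved that both bounds are $(1\pm\eps)$-accurate for a random pair once the dimension reaches $n^{1-\eps+\varsigma}$, for any fixed $\varsigma>0$.

Their theorems give sufficient dimensions for uniformly sampled landmarks. We ask what dimension is necessary, and how much is gained by selecting landmarks after inspecting the graph, as is done in practice.

\subsection{Our Contributions}

\noindent\textbf{Tight Thresholds.} We answer both questions up to constant factors. We treat ER graphs and Chung--Lu graphs with power-law exponent $1+1/\gamma>3$. Above each threshold in the table, a suitable scheme succeeds with high probability. Below it, every scheme of the stated kind fails with high probability.

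\begin{center}
\begin{tabular}{llll}
\toprule
Guarantee & Graph & Landmarks & Dimension threshold\\
\midrule
$\underline d\ge(1-\eps)d$ & ER or power-law & arbitrary & $n^{1-\eps}$\\
$\bar d\le(1+\eps)d$ & ER & independent of the graph & $n^{(1-\eps)/2}$\\
$\bar d\le(1+\eps)d$ & ER & arbitrary & $n^{(1-\eps)/2}\lambda^{\log^*n}/\log n$\\
$\bar d\le(1+\eps)d$ & power-law, $\eps<1-2\gamma$ & arbitrary & $n^{1/2-\eps/(2-4\gamma)}$\\
\bottomrule
\end{tabular}
\end{center}

\noindent\textbf{Additive Errors and General Embeddings.} The table follows from thresholds for an additive error $k$, which may be zero or grow with $n$. The impossibility results cover all nonexpansive maps into $\ell_\infty$ and all hub labelings. They apply even if only a small constant fraction of the pairs has to be served.

\subsection{Related Works}

The estimate $\underline d$ goes back to \citet{B85} and \citet{M96}, and the sketch behind $\bar d$ to \citet{DS10}, who built on \citet{TZ05}. The closest works are \citet{LRD25} and its sequel \citep{LRD26}. The sequel obtains the exponent $1-\eps$ for both estimates on inhomogeneous random graphs, including power-law models. Expansion is a classical obstruction to low-dimensional embeddings \citep{LLR95,N16}. Our argument for $\ell_\infty$ is of this kind, but it needs an expansion estimate that loses only a constant factor over $\Theta(\log n)$ steps.

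The estimate $\bar d$ is an instance of hub labeling \citep{CHKZ03}. \citet{ZYG19} showed that exact labels for all pairs have size $\sqrt n$, up to logarithmic factors, on ER graphs and on power-law graphs with exponent above $3$. Like theirs, our constructions find a landmark where two balls meet. Preferring central or high-degree landmarks is also an established idea. It was studied experimentally by \citet{P09}, and analyzed for exponents in $(2,3)$ by \citet{CSTW12} and \citet{ZYG19}.

\medskip
\noindent\textbf{Notation.} The graph $G$ has node set $V=\{1,\dots,n\}$ and largest component $\cC$. For a node or set $A$, the sets $N_j(A)$ and $\partial N_j(A)$ consist of the nodes at distance at most $j$ and exactly $j$ from $A$. Put $\tau_0=1$, $\tau_{i+1}=2^{\tau_i}$, and $\log^*t=\min\{i:\tau_i\ge t\}$. We abbreviate ``with probability tending to one'' to w.h.p., and use $O_\PR$ and $o_\PR$ for bounds in probability. The constants $c,C>0$ depend only on the model parameters $\lambda,\gamma$ and on any subscripts, and may change between occurrences.

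\section{Landmark-Based Embeddings and Their Distance Estimates}

An embedding of dimension $D$ is specified by landmark sets $S_1,\dots,S_D\subseteq V$. We only query nodes of $\cC$, and discard any set that misses $\cC$.

In the \emph{local step}, each node $u$ stores $d(u,S_i)$ and a nearest landmark $\sigma_i(u)\in S_i$ for every $i$. Let $\sigma(u)=\{\sigma_i(u):i\le D\}$. In the \emph{global step}, a query $(u,v)$ returns
\begin{equation}\label{eq:est}
\underline d(u,v)=\max_{i}|d(u,S_i)-d(v,S_i)|,\qquad
\bar d(u,v)=\min_{x\in\sigma(u)\cap\sigma(v)}\big(d(u,x)+d(x,v)\big),
\end{equation}
with $\min\varnothing=\infty$. We always have $\underline d\le d\le\bar d$.

The map $u\mapsto(d(u,S_i))_{i\le D}$ is $1$-Lipschitz into $(\mathbb R^D,\|\cdot\|_\infty)$. The formula for $\bar d$ makes sense for any sets $\sigma(u)\subseteq V$. We call such a family a \emph{hub labeling of size $D$} if $\sum_u|\sigma(u)|\le nD$.

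\section{Known Lower and Upper Bound Distortions}

On an arbitrary graph and for an integer $t\ge1$, both estimates achieve distortion $2t-1$ in dimension $n^{1/t}$, up to logarithmic factors \citep{M96,DS10}. The result that we improve is the following.

\begin{theorem}[\textbf{Distortions From \citet[Theorems 4.1 and 4.2]{LRD25}}]
Fix $\lambda>1$, $\eps\in(0,1)$, and $\varsigma>0$. Let $u,v$ be random nodes of the giant component of an ER graph with edge probability $\lambda/n$. Uniformly sampled landmark sets of geometrically increasing sizes give $\underline d(u,v)\ge(1-\eps)d(u,v)$ w.h.p.\ in dimension $O(n^{1-\eps+\varsigma}\log n)$, and $\bar d(u,v)\le(1+\eps)d(u,v)$ w.h.p.\ in dimension $O(n^{1-\eps+\varsigma})$.
\end{theorem}

We keep the estimates \eqref{eq:est} and change only the choice of landmark sets.

\section{Lower and Upper Bound Distortions on Sparse Random Graphs}

Fix $\lambda>1$ and $\gamma\in[0,\frac12)$. Give node $x$ the weight $a_x=\kappa_n(n/x)^\gamma$, and write $a(A)=\sum_{x\in A}a_x$ and $\ell_n=a(V)$. The factor $\kappa_n$ is chosen so that $\sum_xa_x^2=\lambda\ell_n$; it converges to a constant $\kappa>0$. In the Chung--Lu graph $G$, each pair $\{x,y\}$ is an edge independently with probability
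\[
p_{xy}=a_xa_y/\ell_n .
\]
For $\gamma=0$ this is exactly the ER graph with edge probability $\lambda/n$. For $\gamma>0$ the degrees follow a power law with exponent $1+1/\gamma$.

Put $L=\log_\lambda n$. The query nodes $u,v$ are independent and uniform, and statements about them are conditional on $u,v\in\cC$. Embeddings and labelings may depend on $G$ and on additional randomness, but not on $u,v$.

\subsection{Main Results on Distortions}

Throughout, $\delta>0$ is fixed, while the integers $k\ge0$ and $D\ge1$ may depend on $n$.

\begin{theorem}[\textbf{Threshold for the Lower Bound}]\label{thm:lb}
Let $k\le(1-\delta)L$ and $\underline D=n\lambda^{-k}$.
\begin{enumerate}
\item[(i)] If $D/\underline D\to\infty$ and each $S_i$ contains each node independently with probability $\lambda^k/n$, then $\underline d(u,v)\ge d(u,v)-k$ w.h.p.
\item[(ii)] If $D/\underline D\to0$, then for every choice of a $1$-Lipschitz map $f:\cC\to(\mathbb R^D,\|\cdot\|_\infty)$, we have $\|f(u)-f(v)\|_\infty<d(u,v)-k$ w.h.p.
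\end{enumerate}
\end{theorem}

\begin{theorem}[\textbf{Threshold for the Upper Bound}]\label{thm:ub}
Let $k\le(1-2\gamma-\delta)L$. Define
\[
\bar D=\frac{\sqrt{n\lambda^{-k}}}{w_k},\qquad\text{where } w_0=1\text{ and, for }k\ge1,\quad
w_k=\begin{cases}k\,\lambda^{-\log^*k}&\text{if }\gamma=0,\\ \lambda^{k\gamma/(1-2\gamma)}&\text{if }\gamma>0.\end{cases}
\]
\begin{enumerate}
\item[(i)] If $D/\bar D\to\infty$, then there are landmark sets $S_1,\dots,S_D$ with $\bar d(u,v)\le d(u,v)+k$ w.h.p.
\item[(ii)] If $D/\bar D\to0$, then for every choice of a hub labeling of size $D$, we have $\bar d(u,v)>d(u,v)+k$ w.h.p.
\end{enumerate}
\end{theorem}

The landmarks in (i) are explicit. For $\gamma>0$ they are the nodes of largest weight. For $\gamma=0$ they are selected by inspecting neighborhoods of radius at most $\log^*k$. Without inspecting the graph, the factor $w_k$ is lost entirely.

\begin{theorem}[\textbf{Threshold for Graph-Independent Landmarks}]\label{thm:obl}
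Let $\gamma=0$ and $k\le(1-\delta)L$, and consider landmark sets that are independent of $G$. If $D/\sqrt{n\lambda^{-k}}\to\infty$, then some such choice gives $\bar d(u,v)\le d(u,v)+k$ w.h.p. If $D/\sqrt{n\lambda^{-k}}\to0$, then every such choice gives $\bar d(u,v)>d(u,v)+k$ w.h.p.
\end{theorem}

In particular, the thresholds for exact recovery are $n$ for $\underline d$ and $\sqrt n$ for $\bar d$.

\begin{corollary}[\textbf{Multiplicative Distortion}]
For fixed $\eps\in(0,1)$, the thresholds for $(1\pm\eps)$-approximation are those in the table of Section~1.2.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:reg} below, $\eps d(u,v)=\eps L+O_\PR(1)$. Apply the theorems with $k=\lfloor\eps L\rfloor\pm J$, and let $n\to\infty$ and then $J\to\infty$. A fixed $J$ changes each threshold by a bounded factor, and $\log^*k=\log^*n+O(1)$.
\end{proof}

\subsection{Idea of Proofs and Supporting Results}

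For $A\subseteq V$, let $Y_j(A)=a(\partial N_j(A))$. Let $\cT_A$ be the breadth-first forest in which the parent of a node of $\partial N_j(A)$ is its smallest neighbor in $\partial N_{j-1}(A)$. We measure the centrality of a node by
\[
W_x=\sup_{j\ge0}\lambda^{-j}Y_j(x).
\]
Fix $\zeta\in(0,1)$ with $(2+\zeta)\gamma<1$. The first three lemmas control neighborhood growth up to constant factors.

\begin{lemma}\label{lem:mom}
For every node $x$, $\E W_x^{1+\zeta}\le Ca_x^{1+\zeta}$. Moreover, condition on levels $0,\dots,\nu$ of $\cT_x$ and take $z\in\partial N_\nu(x)$. If $Y'_j$ is the weight of the descendants $j$ levels below $z$, then $\E\sup_j(\lambda^{-j}Y'_j)^{1+\zeta}\le Ca_z^{1+\zeta}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:mom}.\end{proof}

\begin{lemma}\label{lem:grow}
For every $K\ge1$ there is $\rho>0$ with the following property. For any fixed $A\subseteq V$, $h\ge0$, and $s\ge1$, the probability that
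\[
Y_h(A)\ge s,\qquad |N_{h+i}(A)|\le Ks\lambda^i\ \text{ for all }i\ge0,
\]
and yet $Y_{h+i}(A)<s\lambda^i/2$ for some $i\ge0$ with $s\lambda^i\le\rho n$, is at most $Ce^{-cs}$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:grow}.\end{proof}

For $b\in(0,1)$ and an integer $\nu\ge1$, call a node $x$ \emph{$(b,\nu)$-regular} if
\begin{enumerate}
\item[(R1)] $Y_j(x)\ge b\lambda^j$ whenever $\lambda^j\le bn$;
\item[(R2)] $a(N_j(x))\le\lambda^j/b$ for all $j$;
\item[(R3)] for all $z\in\partial N_\nu(x)$ and $j\ge\nu$, the descendants of $z$ at level $j$ of $\cT_x$ have total weight at most $b\lambda^j/20$.
\end{enumerate}

\begin{lemma}\label{lem:reg}
For every $\eta>0$ there are $b,\nu$ such that, for large $n$, the node $u$ is $(b,\nu)$-regular with probability at least $1-\eta$. Also, $d(u,v)=L+O_\PR(1)$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:reg}. The second assertion is well known \citep{EHH08}; we include its short proof.\end{proof}

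The next result holds for all sets simultaneously, which lets us handle embeddings that depend on $G$.

\begin{proposition}\label{prop:sets}
For fixed $b,\nu$, w.h.p.\ all nonempty sets $A,B$ of $(b,\nu)$-regular nodes with $|A|\le|B|$ satisfy
\[
\lambda^{d(A,B)}\le C_{b,\nu}\,\frac{n}{|A|}\log\frac{en}{|B|}.
\]
\end{proposition}
\begin{proof}See Appendix~\ref{app:sets}.\end{proof}

Applied to level sets, the proposition shows that one Lipschitz coordinate separates only $O(n^2\lambda^{-t})$ regular pairs by $t$ or more. Taking $t$ close to $L-k$ gives Theorem~\ref{thm:lb}(ii).

For Theorem~\ref{thm:ub}, the idea is as follows. Let $r\approx(L+k)/2$. A landmark of centrality $w$ is within distance $r$ of about $w\lambda^r$ nodes. Hence about $n^2/(w\lambda^r)^2$ such landmarks serve most pairs, and each node needs to store about $\sqrt{n\lambda^{-k}}/w$ of them. These landmarks make up a fraction $\lambda^{-k}/w^2$ of all nodes, so the question is how central a set of that size can be.

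In an ER graph, selecting by degree only reaches $w$ of order $k/\log k$. It is cheaper to produce $\Theta(k)$ descendants over $\log^*k$ generations, with branching numbers $\dots,16,4,2$. This has probability $e^{-O(k)}$ and gives $w$ of order $w_k$. Part (a) of the next lemma shows that this order cannot be exceeded. Part (b) is the truncated version needed for power laws.

Call $y$ \emph{$t$-light for $x$} if the path $x=x_0,\dots,x_j=y$ in $\cT_x$ has $a_{x_i}\le t\lambda^{i/2}$ for all $0\le i\le j$. Define $W_x(t)\le W_x$ in the same way as $W_x$, but counting only $t$-light nodes.

\begin{lemma}\label{lem:tail}
For all $x\in V$ and $s>0$:
\begin{enumerate}
\item[(a)] if $\gamma=0$ and $k\ge1$, then $\PR(W_x>sw_k)\le e^{k(1-cs)}$;
\item[(b)] if $t\ge C$, then $\PR(W_x(t)>st)\le t^{1-cs}$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:tail}. Both parts use the classical generating function recursion for branching processes \citep{AN72}.\end{proof}

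The three theorems are proved in Appendices~\ref{app:lb}--\ref{app:obl}.

\section{Conclusion}

The two estimates respond differently to the choice of landmarks. For the lower bound, uniform sampling is optimal among all embeddings into $\ell_\infty$, up to a constant factor. For the upper bound at fixed $\eps$, the best landmarks improve on $n^{(1-\eps)/2}$ by a factor of order $\log n/\lambda^{\log^*n}$ in ER graphs, and by a power of $n$ in power-law graphs.

\medskip
\noindent\textbf{Limitations and Future Work.} As in \citet{LRD25}, the bounds are valid for all pairs but are shown to be accurate only for most pairs. Our impossibility results concern the $\ell_\infty$ and common-landmark estimates, not arbitrary decoders. We have not determined the success probability when $D$ is a constant multiple of a threshold.

\appendix
\section{Proofs}

We take $n$ large. The weights satisfy
\begin{equation}\label{eq:weights}
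a_x\ge c,\qquad cn\le\ell_n\le Cn,\qquad\sum_xa_x^{2+\zeta}\le Cn,\qquad\max_{x,y}p_{xy}\to0.
\end{equation}
In particular, $|A|\le Ca(A)$ and $|N_j(x)|\le Ca(N_j(x))\le CW_x\lambda^j$.

We use the following standard facts (\citealp{BJR07}; \citealp[Chapter 3]{H24}). Let $\Lambda=\kappa\xi^{-\gamma}$ with $\xi$ uniform on $(0,1)$, and let $\Lambda^*$ be its size-biased version, which has mean $\lambda$. The neighborhood of any fixed radius of a uniform node converges in law to that of a branching process $(Z_j)$. In this process the root has $\mathrm{Poisson}(\Lambda)$ children and every other individual has $\mathrm{Poisson}(\Lambda^*)$ children. Also, $|\cC|/n$ converges in probability to the survival probability, which is positive. Since $\E(\Lambda^*)^{1+\zeta}<\infty$, the Kesten--Stigum theorem \citep{AN72} shows that $Z_j/\lambda^j$ has a positive limit almost surely on survival.

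Thus $\PR(u,v\in\cC)$ is bounded away from zero. We may therefore compute all probabilities and expectations below without conditioning. A statement about $u,v$ holds w.h.p.\ if the probability that it fails while $u,v\in\cC$ tends to zero.

\medskip
\noindent\textbf{Exposure.} Conditioning on levels $0,\dots,j$ of $\cT_A$ prescribes that the forest edges are present and that certain other pairs are absent. Every prescribed pair has an endpoint in $N_{j-1}(A)$, and all other pairs keep their independent laws. If we expose $N_j(A)$ and $N_{j'}(B)$ in this way and they are disjoint, then no pair between their last levels is prescribed. Hence, for fixed $A,B,j,j'$, and $s$,
\begin{equation}\label{eq:noedge}
\PR\big(d(A,B)>j+j'+1,\ Y_j(A)Y_{j'}(B)\ge s\big)\le e^{-s/\ell_n}.
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mom}}\label{app:mom}

The first assertion is the case $\nu=0$ of the second. Consider the branching process started from one particle of type $z$, in which a particle of type $x'$ has a child of type $y$ with probability $p_{x'y}$, independently for each $y\in V$. By exposure, the subtree below $z$ can be coupled to lie inside this process. Let $B_j$ be the weight of its $j$th generation, so that $\E B_j=a_z\lambda^j$.

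Given generation $j$, the difference $B_{j+1}-\lambda B_j$ is a sum of independent centered variables. For such variables, $\E|\sum X_i|^{1+\zeta}\le2\sum\E|X_i|^{1+\zeta}$ \citep{BE65}. Therefore
\[
\E|B_{j+1}-\lambda B_j|^{1+\zeta}\le4\,\E B_j\sum_y a_y^{2+\zeta}/\ell_n\le Ca_z\lambda^j.
\]
Minkowski's inequality gives
\[
\big\|\sup_j\lambda^{-j}B_j\big\|_{1+\zeta}\le a_z+\sum_{j\ge0}\lambda^{-j-1}(Ca_z\lambda^j)^{1/(1+\zeta)}\le Ca_z.
\]

\subsection{Proof of Lemma~\ref{lem:grow}}\label{app:grow}

We first bound one step. Let $M\ge1$, expose $\cT_A$ up to level $j$, and suppose that $Y_j(A)\ge t$ and $\max\{t,|N_j(A)|\}\le nM^{-3}$. The set $Q=\{x\notin N_j(A):a_x\le M\}$ satisfies
\[
\sum_{x\in Q}a_x^2\ge\lambda\ell_n-CnM^{-\zeta}-M^2|N_j(A)|\ge\lambda\ell_n(1-CM^{-\zeta}).
\]
Its nodes enter the next level independently, each with probability at least $1-e^{-a_xt/\ell_n}\ge(a_xt/\ell_n)(1-CM^{-2})$. So $Y_{j+1}(A)$ dominates a sum of independent $[0,M]$-valued variables whose mean $\mu$ lies in $[\lambda t(1-CM^{-\zeta}),\lambda t]$. By Chernoff's bound, such a sum falls below $\mu-\Delta$ with probability at most $e^{-\Delta^2/(2M\mu)}$. Taking $\Delta=\lambda tM^{-\zeta}$ gives, for a constant $C_0$, the conditional estimate
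\begin{equation}\label{eq:step}
\PR\big(Y_{j+1}(A)<\lambda t(1-C_0M^{-\zeta})\big)\le e^{-t/(2M^3)}.
\end{equation}

For the indices $i\ge0$ with $s\lambda^i\le\rho n$, put
\[
M_i=\min\Big\{M_*\lambda^{i/6},\Big(\frac{n}{Ks\lambda^i}\Big)^{1/3}\Big\},\qquad
t_i=s\lambda^i\prod_{i'<i}(1-C_0M_{i'}^{-\zeta}).
\]
Then $\sum_iM_i^{-\zeta}\le C(M_*^{-\zeta}+(K\rho)^{\zeta/3})$. Choose $M_*$ large, independently of $K$, and $\rho$ small, so that $M_i\ge1$ and $\sum_iC_0M_i^{-\zeta}\le\frac12$. It follows that $t_i\ge s\lambda^i/2$.

On the event in the lemma, there is a first $i$ with $Y_{h+i}(A)\ge t_i$ and $Y_{h+i+1}(A)<t_{i+1}$. The hypotheses of \eqref{eq:step} hold at that step with $t=t_i$ and $M=M_i$. The event therefore has probability at most $\sum_i\exp(-s\lambda^{i/2}/(4M_*^3))\le Ce^{-cs}$.

\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}

It suffices to bound by $\eta$ the probability that $u$ lies in $\cC$ and is not regular. For fixed $h$, the event that $u\in\cC$ and $\partial N_h(u)=\varnothing$ has probability $o(1)$, since it forces $|N_h(u)|=|\cC|$. Local convergence and the Kesten--Stigum theorem thus give $b'>0$ such that, for all large fixed $h$,
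\[
\limsup_n\PR\big(u\in\cC,\ Y_h(u)<b'\lambda^h\big)<\eta/4.
\]
By Lemma~\ref{lem:mom}, $W_u\le C_\eta$ with probability at least $1-\eta/4$. Apply Lemma~\ref{lem:grow} with $s=b'\lambda^h$, with $K$ large in terms of $C_\eta/b'$, and with $h$ so large that its error is below $\eta/4$. Outside these exceptional events, $Y_j(u)\ge b'\lambda^j/2$ for $j\ge h$ with $b'\lambda^j\le\rho n$, and $Y_j(u)\ge c$ for $j<h$. This gives (R1) and (R2) for a small $b$.

For $\nu\ge1$ we have $\E\sum_{z\in\partial N_\nu(u)}a_z^{1+\zeta}\le\E Y_{\nu-1}(u)\sum_za_z^{2+\zeta}/\ell_n\le C\lambda^\nu$. By Lemma~\ref{lem:mom} and Markov's inequality, (R3) fails with probability at most $C(b\lambda^\nu)^{-1-\zeta}\lambda^\nu$. This is below $\eta/4$ for large $\nu$.

Finally, $\PR(d(u,v)\le L-J)\le C\lambda^{-J}$ by Lemma~\ref{lem:mom}. With $j=\lceil L/2\rceil+J$, inequality \eqref{eq:noedge} bounds the probability that $u,v$ are regular and $d(u,v)>2j+1$ by $\exp(-cb^2\lambda^{2J})$. Hence $d(u,v)-L$ is tight.

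\subsection{Proof of Proposition~\ref{prop:sets}}\label{app:sets}

Let $\beta_0>0$ be sufficiently small in terms of $b$. Call a nonempty set $A$ \emph{admissible} if $|A|\le\beta_0n$ and its nodes are regular and at pairwise distance greater than $2\nu$. Write $\beta=|A|/n$ and $h=\lfloor\frac14\log_\lambda(1/\beta)\rfloor$. An \emph{extra edge} is an edge of $G$ inside $N_h(A)$ that is not in $\cT_A$.

\medskip
\noindent\textbf{Step 1: w.h.p.\ every admissible $A$ has at most $5|A|$ extra edges.} Fix $A$ and expose $\cT_A$ up to level $h$. By (R2), admissibility requires $a(N_h(A))\le|A|\lambda^h/b$. In that case the number of extra edges is dominated by a sum of independent indicators with mean
\[
\mu\le a(N_h(A))^2/\ell_n\le C_b|A|\beta^{1/2}.
\]
It exceeds $5|A|$ with probability at most $(e\mu/(5|A|))^{5|A|}\le(C_b\beta^{5/2})^{|A|}$. There are at most $(en/s)^s$ sets of size $s$, and $\sum_{1\le s\le\beta_0n}(C_b(s/n)^{3/2})^s=o(1)$.

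\medskip
\noindent\textbf{Step 2: on this event, $Y_j(A)\ge b|A|\lambda^j/2$ for admissible $A$ and $j\le h$.} For each $x\in A$ and $y\in\partial N_j(x)$, consider the path from $x$ to $y$ in $\cT_x$, and give it mass $a_y$. Since $\lambda^h\le n^{1/4}$, (R1) shows that the total mass is at least $b|A|\lambda^j$.

If the path lies in $\cT_A$, then $y$ is at level $j$ in the tree of $\cT_A$ rooted at $x$. In particular $y$ determines $x$, so these paths have total mass at most $Y_j(A)$.

Every other path has a first extra edge $(z,z')$, oriented away from $x$. The node $z$ belongs to the tree of $\cT_A$ rooted at $x$, so this oriented edge determines $x$. The nodes of $A$ are more than $2\nu$ apart, so that tree agrees with $\cT_x$ up to level $\nu$. Hence $z'$ is at a level greater than $\nu$ in $\cT_x$. By (R3), applied to the ancestor of $z'$ at level $\nu$, the paths with first extra edge $(z,z')$ have mass at most $b\lambda^j/20$. There are at most $10|A|$ oriented extra edges, which proves the claim.

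\medskip
\noindent\textbf{Step 3: growth to linear size.} Apply Lemma~\ref{lem:grow} with $s=b|A|\lambda^h/2\ge c_b|A|\beta^{-1/4}\ge1$. By (R2) we may take $K=C/b^2$, so $\rho$ depends only on $b$. For small $\beta_0$, the error $C\exp(-c_b|A|\beta^{-1/4})$ is at most $C(\beta/e)^{2|A|}$, and its sum over $A$ is $o(1)$. Thus w.h.p.
\begin{equation}\label{eq:expand}
Y_j(A)\ge b|A|\lambda^j/4\qquad\text{for all admissible $A$ and all $j\ge0$ with }|A|\lambda^j\le\rho n.
\end{equation}

\noindent\textbf{Step 4: two admissible sets.} For $|A|\le|B|=s\le\beta_0n$, put
\[
j=\lfloor\log_\lambda(\rho n/|A|)\rfloor,\qquad j'=\lceil\log_\lambda(K_1\log(en/s))\rceil.
\]
Choose $K_1$ large in terms of $b$, and then $\beta_0$ so small that $j\ge0$ and $s\lambda^{j'}\le\rho n$. For admissible $A$ and $B$, \eqref{eq:expand} gives
\[
Y_j(A)Y_{j'}(B)/\ell_n\ge cb^2\rho K_1s\log(en/s)\ge3s\log(en/s).
\]
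There are at most $(en/s)^{2s}$ pairs $(A,B)$ for each $s$. By \eqref{eq:noedge} and a union bound, w.h.p.\ all admissible pairs have $d(A,B)\le j+j'+1$. This is the claimed inequality for admissible sets.

\medskip
\noindent\textbf{Step 5: general sets.} By (R2) there is a constant $Q\ge2/\beta_0$ with $|N_{2\nu}(x)|\le Q$ for all regular $x$. Greedy selection gives admissible subsets $A'\subseteq A$ and $B'\subseteq B$ of sizes $\lceil|A|/Q\rceil$ and $\lceil|B|/Q\rceil$. Since $d(A,B)\le d(A',B')$, the proposition follows.

\subsection{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

(a) Let $(X_j)$ be the Galton--Watson process with offspring law $\mathrm{Bin}(n,\lambda/n)$. Then $W_x$ is stochastically dominated by $\lambda\sup_jX_j/\lambda^j$. The functions $\psi_j(\theta)=\log\E e^{\theta X_j/\lambda^j}$ increase with $j$ by Jensen's inequality, and satisfy
\[
\psi_0(\theta)=\theta,\qquad\psi_{j+1}(\theta)\le\lambda\big(e^{\psi_j(\theta/\lambda)}-1\big).
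\]
Let $K=4/(\lambda-1)$ and $\theta_*=\min\{1/K,1/2\}$. Using $e^t-1\le t+t^2$ on $[0,1]$, induction gives $\psi_j(\theta)\le\theta+K\theta^2$ for $0\le\theta\le\theta_*$. So $y_i=\sup_j\psi_j(\theta_*\lambda^i)$ satisfies $y_0\le1$ and $y_{i+1}\le\lambda e^{y_i}$.

Choose $i_0\ge1$ such that $\lambda e^{t/2}\le2^t/2$ for $t\ge\tau_{i_0}$. By induction, $y_i\le\tau_{i+i_0}/2$. For $i=\max\{0,\log^*k-i_0-1\}$ we obtain $y_i\le k$ and $\lambda^iw_k\ge ck$. Doob's inequality now gives
\[
\PR(W_x>sw_k)\le\exp(y_i-\theta_*\lambda^{i-1}sw_k)\le e^{k(1-cs)}.
\]

(b) Let $\tilde Y_j$ be the weight of the $t$-light nodes at level $j$ of $\cT_x$. Put
\[
\theta=\frac{\zeta\log t}{4t},\qquad\theta_j=\theta\lambda^{-j}(1+\lambda^{-\zeta j}).
\]
Expose $\cT_x$ up to level $j$. Each unreached node $y$ is adjacent to a light node of level $j$ independently, with probability at most $a_y\tilde Y_j/\ell_n$. It can be light only if $a_y\le t\lambda^{(j+1)/2}$, and then $e^{\theta_{j+1}a_y}\le t^{\zeta/2}$. Using $e^z-1\le z(1+z^\zeta e^z)$ for $z\ge0$ and \eqref{eq:weights}, we get the conditional bound
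\[
\log\E e^{\theta_{j+1}\tilde Y_{j+1}}
\le\frac{\tilde Y_j}{\ell_n}\sum_{y:\,a_y\le t\lambda^{(j+1)/2}}a_y(e^{\theta_{j+1}a_y}-1)
\le\lambda\theta_{j+1}\Big(1+C\Big(\frac{\log t}{\sqrt t}\Big)^{\zeta}\lambda^{-\zeta j}\Big)\tilde Y_j.
\]
Since $\lambda\theta_{j+1}=\theta\lambda^{-j}(1+\lambda^{-\zeta}\lambda^{-\zeta j})$, the right side is at most $\theta_j\tilde Y_j$ once $t\ge C$. So $e^{\theta_j\tilde Y_j}$ is a supermartingale whose initial value is at most $t$. If $W_x(t)>st$, it exceeds $t^{\zeta s/4}$ at some time. The maximal inequality completes the proof.

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

(i) This is the sampling argument of \citet{B85} and \citet{M96} at a single scale. Let $q=\lambda^k/n\le\frac12$ and $t=d(u,v)-k$, which is positive w.h.p. If $S_i$ contains $u$ and misses $N_{t-1}(v)$, then $\underline d(u,v)\ge t$. Given $G,u,v$, this happens with probability at least $qe^{-2q|N_{t-1}(v)|}$, independently for each $i$. By Lemmas~\ref{lem:mom} and~\ref{lem:reg}, $q|N_{t-1}(v)|\le CW_vq\lambda^t=O_\PR(1)$. Since $Dq\to\infty$, some $i$ succeeds w.h.p.

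(ii) Fix $b,\nu,J$ and put $t=L-k-J>0$. Work on the event of Proposition~\ref{prop:sets}. Let $\phi$ be a coordinate of $f$, and list the regular nodes of $\cC$ as $x_1,\dots,x_m$ in increasing order of $\phi$. If $\phi(x_{m+1-j})-\phi(x_i)\ge t$, then the first $i$ nodes and the last $j$ nodes are at distance at least $t$. The proposition gives
\[
\min\{i,j\}\le C_{b,\nu}\,n\lambda^{-t}\log\frac{en}{\max\{i,j\}}.
\]
Since $\sum_{j\le n}\log(en/j)\le2n$, there are at most $C_{b,\nu}n^2\lambda^{-t}$ such pairs $(i,j)$. Summing over the coordinates, $f$ separates at most $C_{b,\nu}n^2\lambda^JD/\underline D=o(n^2)$ regular pairs by $t$ or more.

Any other successful pair has a node that is not regular, or has distance below $L-J$. By Lemma~\ref{lem:reg}, the choice of $b,\nu,J$ makes the probability of this arbitrarily small.

\subsection{Proof of Theorem~\ref{thm:ub}(i)}\label{app:ub1}

We prove the first half of Theorem~\ref{thm:obl} at the same time. Let $D^*$ be the relevant threshold and $\Gamma=D/D^*\to\infty$.

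We choose a set $H$ of hubs and place each hub in one of $S_1,\dots,S_D$, independently and uniformly. It suffices to find $r$ such that
\begin{enumerate}
\item[(H1)] w.h.p.\ some $x\in H\cap N_r(u)\cap N_r(v)$ has $d(u,x)+d(x,v)\le d(u,v)+k$;
\item[(H2)] $|H\cap(N_r(u)\cup N_r(v))|=o_\PR(D)$.
\end{enumerate}
Indeed, pick such an $x$ before the hubs are placed. By (H2), w.h.p.\ no other hub in the two balls is placed in the same set. Then $x$ is the unique nearest landmark of that set for both $u$ and $v$.

For those $n$ with $D\ge\sqrt{n\Gamma}$, take $H=V$ and $r=\lceil d(u,v)/2\rceil$. A middle node of a shortest path gives (H1). Both balls have size $O_\PR(\sqrt n)$ by Lemmas~\ref{lem:mom} and~\ref{lem:reg}, which gives (H2).

For the remaining $n$ we have $\sqrt n/D^*>\sqrt\Gamma$, so we may assume $k\to\infty$. Put
\[
\omega=\min\{k,\Gamma^{(1-2\gamma)/10}\}\to\infty,\qquad r=\lfloor(L+k)/2-\log_\lambda\omega\rfloor.
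\]
Then $\lambda^r=\Theta(\sqrt{n\lambda^k}/\omega)$ and $\lambda^r\le n^{1-\gamma-\delta/2}$. Also $2r\le d(u,v)+k$ w.h.p., so (H1) only requires a hub in both balls.

\medskip
\noindent\textbf{Exposing the two balls.} Let $r'=r-g-1$, where $0\le g\le\log^*k$ is specified below. Expose $\cT_u$ and $\cT_v$ up to level $r'$, and set
\[
X_u=\partial N_{r'}(u)\setminus N_{r'}(v),\quad X_v=\partial N_{r'}(v)\setminus N_{r'}(u),\quad U=V\setminus(N_{r'}(u)\cup N_{r'}(v)).
\]
By Lemma~\ref{lem:mom} and \eqref{eq:weights},
\[
\E\,a(N_{r'}(u)\cap N_{r'}(v))=\sum_xa_x\E\Big(\frac{|N_{r'}(x)|}{n}\Big)^2
\le\sum_xa_x\E\Big(\frac{|N_{r'}(x)|}{n}\Big)^{1+\zeta}\le C\lambda^{r'}\Big(\frac{\lambda^{r'}}n\Big)^\zeta.
\]
This is $o(\lambda^{r'}/\omega)$ because $\omega\le L$. Together with Lemmas~\ref{lem:mom} and~\ref{lem:reg}, it shows that w.h.p.
\begin{equation}\label{eq:good}
a(X_u),\,a(X_v)\ge\lambda^{r'}/\omega,\qquad|V\setminus U|\le n^{1-\delta/4}.
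\end{equation}
The exposure prescribes no pair inside $U$ or between $U$ and $X_u\cup X_v$. Every prescribed pair that meets $U$ is a non-edge.

\medskip
\noindent\textbf{Hubs of large weight.} Here $D^*=\sqrt n\,\lambda^{-k/(2-4\gamma)}$. This is $\bar D$ if $\gamma>0$, and is the threshold of Theorem~\ref{thm:obl} if $\gamma=0$. Take
\[
g=0,\qquad\beta=(\omega^5\lambda^{-k})^{1/(1-2\gamma)},\qquad H=\{1,\dots,\lceil\beta n\rceil\}.
\]
Then $\beta\to0$ and $\beta n\ge n^\delta$, and the landmark sets are independent of $G$. Since $a(H)\le Cn\beta^{1-\gamma}$, Lemma~\ref{lem:mom} gives
\[
\E|H\cap N_r(u)|=\frac1n\sum_{x\in H}\E|N_r(x)|\le C\beta^{1-\gamma}\lambda^r\le C\omega^{5/(1-2\gamma)}D^*=o(D).
\]
This proves (H2). The same expectation is $o(\beta n)$, because $\beta^{-\gamma}\lambda^r/n\le n^{-\delta/2}$. So w.h.p.\ $|H\cap U|\ge\beta n/2$.

Condition on an exposure satisfying this and \eqref{eq:good}. Each $x\in H\cap U$ has weight at least $c\beta^{-\gamma}$. It therefore has neighbors in both $X_u$ and $X_v$ with probability at least $c(\beta^{-\gamma}\lambda^r/(\omega n))^2$, independently of the others. These probabilities sum to at least $c\beta^{1-2\gamma}\lambda^k/\omega^4=c\omega\to\infty$, which proves (H1).

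\medskip
\noindent\textbf{Hubs in ER graphs.} Now let $\gamma=0$, $p=\lambda/n$, and $D^*=\bar D$. Put $m_0=k\log\lambda/(4\lambda+12)$, and let $g$ be least with $\tau_1\cdots\tau_g\ge m_0$. Then $1\le g\le\log^*k$.

Define a rooted tree $T$ with all leaves at height $0$ and the root at height $g$. Nodes at height $1\le i<g$ have $\tau_i$ children. The root has $\lceil m_0/(\tau_1\cdots\tau_{g-1})\rceil\in[2,\tau_g]$ children. The tree has $m\in[m_0,2m_0]$ leaves and $I<m$ internal nodes. Its group of root-preserving automorphisms satisfies
\[
\log|\mathrm{Aut}(T)|\le\sum_{i=1}^g\frac{m\log\tau_i}{\tau_1\cdots\tau_{i-1}}\le m\log2\,\Big(1+1+\frac12+\frac18+\cdots\Big)\le3m.
\]
Consequently,
\[
\pi:=\frac{\lambda^{|T|-1}e^{-\lambda I}}{|\mathrm{Aut}(T)|}\ge e^{-(\lambda+3)m}\ge\lambda^{-k/2},\qquad w:=m\lambda^{-g}\ge cw_k\to\infty.
\]

Call a rooted copy of $T$ in the complete graph \emph{clean} if its edges are present in $G$ and its internal nodes have no other edges. A node $x$ is the root of at most one clean copy, since that copy consists of the edges meeting $N_{g-1}(x)$. There are $(n-1)\cdots(n-|T|+1)/|\mathrm{Aut}(T)|$ copies rooted at $x$. Each is clean with probability $p^{|T|-1}(1-p)^{In-O(|T|^2)}$. As $|T|=O(\log n)$, the node $x$ is the root of a clean copy with probability $(1+o(1))\pi$.

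Mark each node independently with probability
\[
q=\frac{\omega^5\lambda^{-k}}{\pi w^2}\le k^5\lambda^{-k/2},
\]
and let $H$ be the set of marked roots of clean copies.

Given that a copy is clean, the graph outside its internal nodes is unconditioned. Exploring from its $m$ leaves shows that its root $x$ has $\E|N_r(x)|\le Cm\lambda^{r-g}=Cw\lambda^r$. Hence
\[
\E|H\cap N_r(u)|\le Cq\pi w\lambda^r\le C\omega^4\sqrt{n\lambda^{-k}}/w\le C\omega^4\bar D=o(D),
\]
which proves (H2).

For (H1), condition on an exposure satisfying \eqref{eq:good}. For a copy $F$ of $T$ inside $U$, let $E_F$ be the event that $F$ is clean, its root is marked, some leaf has a neighbor in $X_u$, and some leaf has a neighbor in $X_v$. On $E_F$, the root is a hub within distance $g+1+r'=r$ of both $u$ and $v$. Let $N$ be the number of events $E_F$ that occur. The four requirements are independent, and $(|U|/n)^{|T|}\to1$. Therefore
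\[
\E N\ge c\,nq\pi\Big(\frac{m\lambda^{r'}}{\omega n}\Big)^2\ge c\,q\pi w^2\lambda^k/\omega^4=c\omega.
\]

If $F$ and $F'$ are node-disjoint, the only requirements shared by $E_F$ and $E_{F'}$ are at most $|T|^2$ non-edges. Hence $\PR(E_F\cap E_{F'})\le(1+o(1))\PR(E_F)\PR(E_{F'})$.

If $F'\ne F$ meets $F$ and both events occur, then the root of $F'$ is another marked node within distance $2g$ of the root of $F$ in $G[U]$. Given $E_F$, the other marks keep their laws, as do the pairs in $U$ that avoid the internal nodes of $F$. The expected number of such marked nodes is thus at most $Cqm\lambda^g=o(1)$, and each is the root of at most one clean copy.

Altogether $\E N^2\le(1+o(1))((\E N)^2+\E N)$. By Chebyshev's inequality $N>0$ w.h.p., which proves (H1).

\subsection{Proof of Theorem~\ref{thm:ub}(ii)}\label{app:ub2}

The case $k=0$ follows from $k=1$, so let $k\ge1$. Fix $J\ge0$ and a large $K$, and put
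\[
r=\lceil(L+k+J)/2\rceil,\qquad t_j=Kw_k\lambda^{j/2}.
\]
Note that $\inf_kw_k>0$. Let $\alpha=(1-2\gamma)/\gamma$ if $\gamma>0$, so that $w_k^\alpha=\lambda^k$, and let $\alpha=1$ if $\gamma=0$.

A successful pair with $d(u,v)\le L+J$ has $\bar d(u,v)\le2r$, so we count the pairs with $\bar d\le2r$. Call $z$ a \emph{witness} for $(u,v)$ if
\[
d(u,z)+d(v,z)\le2r\qquad\text{and}\qquad a_z>t_{r-\min\{d(u,z),d(v,z)\}}.
\]

\noindent\textbf{Pairs with a witness.} For $\gamma=0$ and large $K$ there are none. Let $\gamma>0$, and choose a witness $z$ that minimizes $d(u,z)+d(v,z)$. At the cost of a factor $2$, assume $d(u,z)=r-j\le d(v,z)\le r+j$. The paths from $z$ to $u$ and $v$ in $\cT_z$ share $i\ge0$ edges and then separate at a node $z'$. If $i\ge1$, then $z'$ is not a witness, so $a_{z'}\le t_{j+i}<a_z\lambda^{i/2}$.

We bound the expected number of such trees by summing products of edge probabilities. Paths of length $h$ starting at $z'$ contribute at most $Ca_{z'}\lambda^h$. Paths of length $i\ge1$ from $z$ to $z'$ contribute at most $a_za_{z'}\lambda^{i-1}/\ell_n$. For fixed $z$ and $j$, the total is therefore at most
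\[
Ca_z^2\lambda^{2r}+C\sum_{i\ge1}\ \sum_{z':\,a_{z'}\le a_z\lambda^{i/2}}\frac{a_za_{z'}\lambda^i}{\ell_n}\,a_{z'}^2\lambda^{2r-2i}
\le Ca_z^2\lambda^{2r}\sum_{i\ge0}\lambda^{-i/2}.
\]
The weights satisfy $\sum_{z:\,a_z>t}a_z^2\le Cnt^{-\alpha}$. So the expected number of pairs with a witness is at most
\begin{equation}\label{eq:wit}
Cn\lambda^{2r}\sum_{j\ge0}t_j^{-\alpha}\le Cn^2\lambda^JK^{-\alpha}.
\end{equation}

\noindent\textbf{Pairs without a witness.} Let $x\in\sigma(u)\cap\sigma(v)$ attain $\bar d(u,v)\le2r$. Again assume $d(u,x)=r-j\le d(v,x)\le r+j$. Consider the node $x_i$ at level $i$ on the path from $x$ to $u$ or to $v$ in $\cT_x$. Its distances to $u$ and $v$ sum to at most $2r$, and each is at least $r-j-i$. Since $x_i$ is not a witness, $a_{x_i}\le t_{j+i}=t_j\lambda^{i/2}$. Thus both $u$ and $v$ are $t_j$-light for $x$.

Let $s_0\ge1$ be a constant, fixed below. Suppose first that $W_x(t_j)\le s_0t_j$. There are at most $nD$ choices of $(v,x)$, and then at most $Ct_j\lambda^{r-j}$ choices of $u$ for each $j$. These pairs number at most
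\begin{equation}\label{eq:ord}
CnD\sum_{j\ge0}t_j\lambda^{r-j}\le Cn^2K\lambda^{J/2}D/\bar D.
\end{equation}

If instead $W_x(t_j)>s_0t_j$, we count all $t_j$-light $u$ at distance $r-j$ from $x$ and all $t_j$-light $v$ within distance $r+j$. This gives at most $CW_x(t_j)^2\lambda^{2r}$ pairs, regardless of the labeling. We claim that
\begin{equation}\label{eq:heavy}
\sum_{j\ge0}\E\big[W_x(t_j)^2;\,W_x(t_j)>s_0t_j\big]\le C\lambda^{-k}K^{-\alpha}.
\end{equation}
If $m\ge1$ and $\PR(X>s)\le e^{m(1-cs)}$ for all $s>0$, then integration gives $\E[X^2;X>s]\le Ce^{m(1-cs/2)}$. We apply this in the two cases.
\begin{itemize}
\item For $\gamma=0$, Lemma~\ref{lem:tail}(a) bounds the $j$th term by $Ck^2\exp(k(1-cK\lambda^{j/2}/2))$. The sum is at most $Ck^2e^{k(1-cK/2)}\le C\lambda^{-k}/K$ for large $K$, uniformly in $k\ge1$.
\item For $\gamma>0$, Lemma~\ref{lem:tail}(b) bounds the $j$th term by $Ct_j^{3-cs_0/2}$. Choose $s_0$ with $3-cs_0/2\le-\alpha$. The sum is then at most $Ct_0^{-\alpha}=C\lambda^{-k}K^{-\alpha}$.
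\end{itemize}
This proves \eqref{eq:heavy}. Summing over $x$, the expected number of pairs of this last kind is at most $Cn^2\lambda^JK^{-\alpha}$.

Together with \eqref{eq:wit} and \eqref{eq:ord}, this bounds the success probability by
\[
\PR\big(d(u,v)>L+J\mid u,v\in\cC\big)+C\lambda^JK^{-\alpha}+CK\lambda^{J/2}D/\bar D.
\]
Let $n\to\infty$, then $K\to\infty$, and then $J\to\infty$, using Lemma~\ref{lem:reg}.

\subsection{Proof of Theorem~\ref{thm:obl}}\label{app:obl}

The first half was proved in Appendix~\ref{app:ub1}. For the second, fix $b$ and $J$, and let $r=\lceil(L+k+J)/2\rceil$. If $\bar d(u,v)\le2r$, then one of the two nodes is within distance $r$ of a landmark stored by the other. So the number of such pairs with both nodes satisfying (R1) is at most $C\lambda^r\sum_{i\le D}\Sigma_i$, where
\[
\Sigma_i=\sum_{v\text{ satisfying (R1)}}\ \sum_{x\in S_i:\ d(v,x)=d(v,S_i)<\infty}W_x.
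\]
The law of $G$ and this sum are invariant under relabeling. To bound $\E\Sigma_i$, we may thus assume that $S_i$ is a uniform subset of some size $s\ge1$.

If $v$ satisfies (R1) and $d(v,x)=j$, then $|N_{j-1}(v)|+1\ge c_b\min\{\lambda^j,n\}$, where $N_{-1}(v)=\varnothing$. Given $G$, the node $x$ is a nearest landmark of $v$ in $S_i$ with probability at most
\[
\frac sn\Big(1-\frac{|N_{j-1}(v)|}n\Big)^{s-1}\le\frac{Cs}n\exp\big(-c_bs\min\{\lambda^j/n,1\}\big).
\]
For fixed $x$, the sum of these probabilities over $v$ is at most
\[
CW_x\sum_{0\le j\le L}\frac{s\lambda^j}ne^{-c_bs\lambda^j/n}+Cse^{-c_bs}\le C_bW_x.
\]
Hence $\E\Sigma_i\le C_b\sum_x\E W_x^2\le C_bn$, by Lemma~\ref{lem:tail}(a) with $k=1$. The expected number of pairs counted is at most $C_bnD\lambda^r=o(n^2)$.

Any other successful pair violates (R1) or has distance above $L+J$. By Lemma~\ref{lem:reg}, the choice of $b$ and $J$ makes the probability of this arbitrarily small.

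\begin{thebibliography}{99}

\bibitem[Athreya and Ney(1972)]{AN72}
K.~B. Athreya and P.~E. Ney. \emph{Branching Processes}. Springer, 1972.

\bibitem[von Bahr and Esseen(1965)]{BE65}
B.~von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.}, 36:299--303, 1965.

\bibitem[Bollob\'as et~al.(2007)]{BJR07}
B.~Bollob\'as, S.~Janson, and O.~Riordan. The phase transition in inhomogeneous random graphs. \emph{Random Structures Algorithms}, 31:3--122, 2007.

\bibitem[Bourgain(1985)]{B85}
J.~Bourgain. On Lipschitz embedding of finite metric spaces in Hilbert space. \emph{Israel J. Math.}, 52:46--52, 1985.

\bibitem[Chen et~al.(2012)]{CSTW12}
W.~Chen, C.~Sommer, S.-H. Teng, and Y.~Wang. A compact routing scheme and approximate distance oracle for power-law graphs. \emph{ACM Trans. Algorithms}, 9(1), 2012.

\bibitem[Cohen et~al.(2003)]{CHKZ03}
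E.~Cohen, E.~Halperin, H.~Kaplan, and U.~Zwick. Reachability and distance queries via 2-hop labels. \emph{SIAM J. Comput.}, 32:1338--1355, 2003.

\bibitem[Das Sarma et~al.(2010)]{DS10}
A.~Das Sarma, S.~Gollapudi, M.~Najork, and R.~Panigrahy. A sketch-based distance oracle for web-scale graphs. In \emph{WSDM}, 2010.

\bibitem[van den Esker et~al.(2008)]{EHH08}
H.~van den Esker, R.~van der Hofstad, and G.~Hooghiemstra. Universality for the distance in finite variance random graphs. \emph{J. Stat. Phys.}, 133:169--202, 2008.

\bibitem[van der Hofstad(2024)]{H24}
R.~van der Hofstad. \emph{Random Graphs and Complex Networks}, volume~2. Cambridge University Press, 2024.

\bibitem[Le et~al.(2025)]{LRD25}
M.~Le, L.~Ruiz, and S.~Dhara. Landmark-based node representations for shortest path distance approximations in random graphs. arXiv:2504.08216, 2025.

\bibitem[Le et~al.(2026)]{LRD26}
M.~Le, L.~Ruiz, and S.~Dhara. Distance-preserving embeddings in inhomogeneous random graphs. arXiv:2607.10074, 2026.

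\bibitem[Linial et~al.(1995)]{LLR95}
N.~Linial, E.~London, and Y.~Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica}, 15:215--245, 1995.

\bibitem[Matou\v{s}ek(1996)]{M96}
J.~Matou\v{s}ek. On the distortion required for embedding finite metric spaces into normed spaces. \emph{Israel J. Math.}, 93:333--344, 1996.

\bibitem[Naor(2016)]{N16}
A.~Naor. A spectral gap precludes low-dimensional embeddings. arXiv:1611.08861, 2016.

\bibitem[Potamias et~al.(2009)]{P09}
M.~Potamias, F.~Bonchi, C.~Castillo, and A.~Gionis. Fast shortest path distance estimation in large networks. In \emph{CIKM}, 2009.

\bibitem[Thorup and Zwick(2005)]{TZ05}
M.~Thorup and U.~Zwick. Approximate distance oracles. \emph{J. ACM}, 52:1--24, 2005.

\bibitem[Zhang et~al.(2019)]{ZYG19}
H.~Zhang, H.~Yu, and A.~Goel. Pruning based distance sketches with provable guarantees on random graphs. In \emph{WWW}, 2019. arXiv:1712.08709.

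\end{thebibliography}
\end{document}
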